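# Tight Bounds for Black-Box Robust Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner that breaks down on outliers can be made robust by running copies of it on different parts of the data stream. Tiedemann (2020) gave two such constructions for $T$ rounds with $k$ outliers. One uses about $\binom Tk$ copies and the other about $\log T$. We determine how far this approach can be taken.

We consider a base learner with regret $\sqrt{dn}$ on any $n$ good data points, and assume that $k$ is known and $T\ge16dk$. A meta algorithm may query and update copies of the base learner $N$ times per round and has no other access to the hypothesis class.

For deterministic meta algorithms we find the optimal robust regret up to a universal constant for every $N$. The lower bound holds for all $d\ge1$ and the upper bound for $d\ge\ln(NT)$. Regret of order $\sqrt{dkT}$ requires $\log_2\log_2(T/dk)-O(1)$ calls per round. From twice that double logarithm onwards, the optimal order is $\sqrt{dT(1+k/\ln N)}$.

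For randomized meta algorithms with $N\ge2$, against instances fixed in advance, the optimal order is $\sqrt{dT/(1-(Nk)^{-1/k})}$ whenever $d\ge\ln(Nk)$. The leading constant tends to one when $Nk$ and $d/\ln(Nk)$ tend to infinity. In particular, no black-box reduction recovers the order of the outlier-free regret unless its overhead is exponential in $k$.

## 1 Introduction

Tiedemann [13] introduced robust regret, which counts only the rounds that are not outliers, and bounded it by arranging for some copies of a standard learner never to see an outlier. We ask what the best algorithm of this kind can achieve. We first define the setting.

In round $t\in[T]$ the player sees $x_t$, predicts $\hat y_t$ in a convex set $\hat{\mathcal Y}$, sees $y_t$ and suffers $\mathcal L(\hat y_t,y_t)$. The loss is non-negative and convex in its first argument. Hypotheses $h\in\mathcal H$ may take values outside $\hat{\mathcal Y}$.

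**Definition 1.1.** (Contaminated stream)
There is a set $G$ of *good* examples such that $\mathcal L(\hat y,y)\le1$ for all $(x,y)\in G$ and $\hat y\in\hat{\mathcal Y}$. The set of outliers $K=\{t:(x_t,y_t)\notin G\}$ has size at most $k$. With $\mathcal I=[T]\setminus K$, the robust regret is
$$\sup_{h\in\mathcal H}\sum_{t\in\mathcal I}\big(\mathcal L(\hat y_t,y_t)-\mathcal L(h(x_t),y_t)\big).$$

**Definition 1.2.** (Base learner)
A base learner maps a history $\sigma$ of examples and an input $x$ to a prediction $B(\sigma,x)\in\hat{\mathcal Y}$. On every sequence of $n\le T$ examples from $G$, its regret with respect to $\mathcal H$ is at most $\sqrt{dn}$.

**Definition 1.3.** (Meta algorithm with overhead $N$)
A meta algorithm knows $T,k,d,\mathcal L$ and $\hat{\mathcal Y}$, but not $G$, $\mathcal H$ or $B$. It holds a pool of copies of $B$, which initially contains one copy with empty history. In each round it may make $N$ calls of each of two types.

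1. A *query* takes a copy with history $\sigma$ and any input $x$, and returns $B(\sigma,x)$.
2. An *update* takes a copy with history $\sigma$ and any example $z$, and adds a copy with history $\sigma z$ to the pool. The old copy remains available.

Memory and all other computation are free. The model allows restarts, rollbacks, replay of old data and invented data, all chosen adaptively. The meta algorithms of [13] fit it, with $N$ the number of active experts.

We write $R_{\rm det}$ and $R_{\rm rand}$ for the smallest worst-case robust regret of deterministic and randomized meta algorithms. In the randomized case the regret is an expectation, and the instance (loss, $G$, $\mathcal H$, $B$ and stream) is fixed in advance. Our upper bounds hold for every loss as above. Our lower bounds use the absolute loss with $\hat{\mathcal Y}=[0,1]$.

Throughout, $k,N,d\ge1$ and $T\ge16dk$, and we set
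$$\Lambda=\frac T{dk},\qquad\lambda=\log_2\log_2\Lambda .$$
The letters $c,C$ and the constants in $O,\Omega,\Theta$ are universal.

### Robustness via Copies of a Base Learner

The first method of [13] runs one copy for every way of leaving out $k$ rounds. The second applies the strongly adaptive algorithm of [4] to the intervals between outliers, and the meta algorithm of [7] sharpens its bound. Table 1 compares them with our results.

| Method | Overhead | Robust regret |
|---|---|---|
| Leaving out points [13] | about $\binom Tk$ | $O(\sqrt{dT}+\sqrt{kT\ln T})$ |
| Strongly adaptive [13, 7] | $O(\ln T)$ | $O(\sqrt{kT(d+\ln T)})$ |
| Optimal deterministic | $N\le\lambda$ | $\Theta\big(\sqrt{dkT}\,\Lambda^{1/(2^{N+2}-2)}\big)$ |
| Optimal deterministic | $N\ge2\lambda$ | $\Theta\big(\sqrt{dT(1+k/\ln N)}\big)$ |
| Optimal randomized | $N\ge2$ | $\Theta\big(\sqrt{dT(1+k/\ln(Nk))}\big)$ |

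Table 1: Overhead and robust regret. The upper bounds in the last three rows assume $d\ge\ln(NT)$. Only the second row does not need to know $k$.

Lu and Hazan [9] obtain near-optimal adaptive regret from $O(\log\log T)$ copies with doubly exponential lifespans, an idea we reuse. Their impossibility result concerns one recursion for analysing such schemes. Our lower bounds cover all algorithms in Definition 1.3.

Subsampling in order to miss all corruptions goes back at least to Kearns and Li [8] in batch learning, and is used for bandits in [10]. The closest lower bound we know is that of Steinke and Steinke [12] for private estimation of black-box statistics. It counts the subsets that must be queried before one avoids all corrupted points, and Section 3.3 builds on the same count. Trade-offs between regret and calls to offline optimization oracles are studied in [1].

### Robustness via Gradients

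For online convex optimization on a bounded domain, van Erven et al. [5] filter large gradients and obtain robust regret of order $\sqrt T+k$. Zhang and Cutkosky [14] treat corrupted gradients on unbounded domains. These methods use the geometry of the problem, under which an outlier with a small gradient does little harm. Our lower bounds do not apply to them, and show that such extra structure is needed for an efficient reduction with additive cost.

### Results

**Theorem 1.1.** (Deterministic Meta Algorithms)
Let
$$\Phi=\frac{\Lambda^{1/(2^{N+1}-1)}}{\ln\big(2+(N-\lambda)_+\big)} .$$
Then $R_{\rm det}\ge c\sqrt{dT(1+k\Phi)}$, even if updates are free and only queries are counted. If $d\ge\ln(NT)$, then also $R_{\rm det}\le C\sqrt{dT(1+k\Phi)}$.

**Theorem 1.2.** (Randomized Meta Algorithms)
Let $N\ge2$ and $q=1-(Nk)^{-1/k}$. Then $R_{\rm rand}\ge c\sqrt{dT/q}$. If $d\ge\ln(Nk)$, then also $R_{\rm rand}\le C\sqrt{dT/q}$. Along any sequence of parameters with $Nk\to\infty$ and $d/\ln(Nk)\to\infty$,
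$$R_{\rm rand}=(1+o(1))\sqrt{dT/q}.$$

Here $1/q=\Theta(1+k/\ln(Nk))$. For $d\ge\ln(NT)$, the theorems have three consequences for the methods of [13].

1. The rate $\sqrt{dkT}$ of the strongly adaptive method can be reached with $\lceil\lambda\rceil$ deterministic calls, and $\lambda-O(1)$ are necessary. One call gives $T^{2/3}(dk)^{1/3}$ and two give $T^{4/7}(dk)^{3/7}$. With randomization, two calls already give $\sqrt{dkT/\ln(2k)}$.
2. Overhead polynomial in $T$ improves on $\sqrt{dkT}$ by a factor of at most $O(\sqrt{\ln T})$.
3. Robust regret $O(\sqrt{dT})$ can be reached with $2^{O(k)}+\lceil\lambda\rceil$ calls in place of $\binom Tk$. It requires $Nk\ge2^{\Omega(k)}$, even with randomization.

### Outline

Chapter 2 proves Theorem 1.1. Its main step reduces an arbitrary deterministic meta algorithm to a forest of queries, in which we then place the outliers. Chapter 3 proves Theorem 1.2. Two combinatorial proofs are given in the appendices.

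## 2 Deterministic Meta Algorithms

In this chapter we first construct an algorithm that runs copies on a fixed family of sets of rounds. We then show that no adaptive use of the copies improves on it by more than a constant factor.

### 2.1 Framework

Let $\mathcal A$ be a family of non-empty subsets of $[T]$. Its *load* is the largest number of sets containing a single round. A set is *clean* if it avoids $K$.

**Definition 2.1.** (Cost of a partition)
Suppose a set of good rounds is the disjoint union of $A_1,\dots,A_m\in\mathcal A$ and a remainder $Z$. The cost of this partition is $\sum_i\sqrt{d|A_i|}+|Z|$.

Algorithm 1 combines the copies with the multiplicative update of [4, 6].

> **Algorithm 1:** Multiplicative Weights over a Family $\mathcal A$
>
> For each $A\in\mathcal A$ keep a copy of $B$, a weight $w_A=1$ and a step size $\eta_A=\min\{1/2,\sqrt{d/|A|}\}$. In round $t$:
>
> 1. Query the copy of each $A\ni t$ at $x_t$ to get $\hat y_t^A$.
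> 2. Predict $\sum_{A\ni t}p_A\hat y_t^A$, where $p$ is the distribution with $p_A\propto\eta_Aw_A$. If no set contains $t$, predict arbitrarily.
> 3. Let $\ell_t^A=\min\{1,\mathcal L(\hat y_t^A,y_t)\}$ and $\mathcal R_t^A=\sum_{A'\ni t}p_{A'}\ell_t^{A'}-\ell_t^A$.
> 4. For each $A\ni t$, multiply $w_A$ by $1+\eta_A\mathcal R_t^A$ and update its copy with $(x_t,y_t)$.

**Lemma 2.1.** If $\mathcal A$ has load at most $N$ and $d\ge\ln(NT)$, then Algorithm 1 has overhead $N$. Its robust regret is at most three times the cost of any partition of $\mathcal I$.

*Proof.* Since $\sum_{A\ni t}\eta_Aw_A\mathcal R_t^A=0$, the total weight stays equal to $|\mathcal A|\le NT\le e^d$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\sum_{t\in A}\mathcal R_t^A\le d/\eta_A+\eta_A|A| .$$
If $|A|\ge4d$, the right side equals $2\sqrt{d|A|}$. Otherwise the left side is at most $|A|\le2\sqrt{d|A|}$.

No loss is capped on a good round. By convexity, the regret on a clean $A$ against its copy is therefore at most $2\sqrt{d|A|}$. That copy has regret at most $\sqrt{d|A|}$, and each round of $Z$ adds at most one. □

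### 2.2 Robustness via Unions of Blocks

For a power of two $n\ge1$, the *$n$-blocks* are the non-empty sets $\{in+1,\dots,(i+1)n\}\cap[T]$ with $i\ge0$. The following lemma, proved in Appendix A, uses blocks whose lengths decrease doubly exponentially.

**Lemma 2.2.** Let $n_0$ be a power of two and $M\ge1$. There is a family of load at most $M$ with the following property. For every $K$ with $|K|\le k$ and every union $D$ of at most $2k$ $n_0$-blocks, the set $D\setminus K$ has a partition of cost at most
$$20k\sqrt{dn_0}\,\max\{1,n_0/d\}^{1/(2^{M+2}-2)} .$$

When more calls are available, we let one copy learn from several blocks that need not be adjacent.

*Proof of the upper bound in Theorem 1.1.* Let $n_0$ be the largest power of two with $n_0\le T/k$. There are at most $2k$ $n_0$-blocks. Let $J=N-\lceil\lambda\rceil$.

If $J<32$, the denominator of $\Phi$ is bounded. Lemma 2.2 with $D=[T]$ and $M=N$ then gives cost $O(\sqrt{dTk\Phi})$.

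Suppose $J\ge32$. Let $b=2^s$ be the largest power of two with $b\le\min\{k,\log_{32}J\}$. Note that $b\le\ln N\le d\le n_0$. Call the $bn_0$-blocks *superblocks*. There are at most $3k/b$ of them. For $0\le i\le s$, call the $n_02^{-i}$-blocks *level-$i$ blocks*, and let $g_i=\lceil b/(i+1)\rceil$.

Put into $\mathcal A$ every union of at most $g_i$ level-$i$ blocks from one superblock. For a given level and superblock, the number of these unions is at most
$$\big(eb2^i/g_i\big)^{g_i}\le\big(e(i+1)2^i\big)^{g_i}\le4^{(i+1)g_i}\le16^b .$$
Their total load is thus at most $(s+1)16^b\le32^b\le J$. Add the family of Lemma 2.2 for block length $n_0/b$ and $M=\lceil\lambda\rceil$. The load is now at most $N$.

Given $K$, select the clean level-0 blocks. For $i\ge1$, select the clean level-$i$ blocks whose parent at level $i-1$ contains an outlier. The selected blocks are disjoint, and there are at most $2k$ at each level. Within each superblock, bundle those of level $i$ into groups of $g_i$, with at most one smaller group. This gives at most $2k/g_i+3k/b\le5k/g_i$ members of $\mathcal A$, of total cost at most
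$$\frac{5k}{g_i}\sqrt{dg_in_02^{-i}}\le5\sqrt{\frac{dkT}b}\,\sqrt{\frac{i+1}{2^i}} .$$
The sum over $i$ is $O(\sqrt{dkT/b})$.

The remaining good rounds are those in the at most $k$ level-$s$ blocks that contain outliers. Since $2^M\ge\log_2\Lambda$, Lemma 2.2 covers them at cost at most $40\sqrt{dkT/b}$. Finally, $k/b=O(1+k/\ln J)=O(1+k\Phi)$, and Lemma 2.1 completes the proof. □

### 2.3 From Meta Algorithms to Forests

We now turn to the lower bound. An *$N$-forest* is a rooted forest in which every node belongs to a round in $[T]$, each round has at most $N$ nodes, and rounds strictly increase from parent to child. Let $P(v)$ be the set of rounds on the path from the root to $v$, inclusive. We call $v$ *clean for $K$* if $P(v)\cap K=\emptyset$.

**Definition 2.2.** (Trap)
A trap is a triple $(K,U,n)$ with $|K|\le k$, $U\subseteq[T]\setminus K$ and real $n\ge0$, such that $|P(v)\cap U|\le n$ for every node $v$ that is clean for $K$. Its *value* is $a|U|$, where $a=\min\{1/2,\sqrt{d/n}\}$, read as $1/2$ when $n=0$.

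Informally, the best hypothesis has an advantage $a$ on the rounds in $U$. No clean copy sees enough of these rounds to be forced to exploit it.

**Lemma 2.3.** For every deterministic meta algorithm making at most $N$ queries per round, there is an $N$-forest such that the worst-case robust regret is at least the value of every trap.

*Proof.* Take inputs in $\mathbb N$, labels in $\{0,1\}$ and the absolute loss. We simulate the algorithm. Choose $x_t$ to differ from all earlier stream inputs and from all inputs mentioned in earlier calls. After seeing $\hat y_t$, choose $y_t$ with $|\hat y_t-y_t|\ge1/2$.

A repeated query receives its earlier answer. A new query $(\sigma,x)$ in round $t$ is answered as follows.

1. If $x=x_s$ and $y_s$ has been revealed, answer $y_s$.
2. If $x=x_t$, the label $y_t$ is not yet revealed and $x$ occurs in $\sigma$, answer the label of its first occurrence in $\sigma$.
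3. Otherwise answer $1/2$. If $x=x_t$, call the query *charged*.

After the run, define $B$ on all remaining pairs by $B(\sigma,x_s)=y_s$, and by $1/2$ on inputs outside the stream.

*The forest.* The nodes are the charged queries, and $(\sigma,x_t)$ belongs to round $t$. Declare $(\sigma',x_s)$ an ancestor of $(\sigma,x_t)$ if $\sigma'(x_s,y_s)$ is a prefix of $\sigma$. This relation is transitive, and the ancestors of a node are totally ordered. It also forces $s<t$, because $x_s$ is not mentioned before round $s$ and $x_t$ does not occur in $\sigma$. We thus have an $N$-forest.

*The instance.* Given a trap, let $G=\{(x_t,y_t):t\notin K\}$ and $\mathcal H=\{h\}$. Here $h(x_t)=\frac12+a(2y_t-1)$ for $t\in U$, and $h=\frac12$ elsewhere. On this fixed instance the algorithm repeats the simulated run, so its robust regret is at least $a|U|$.

It remains to check that $B$ is a base learner. Run it on any $m$ examples from $G$. At a position that is not a charged query, $B$ predicts the correct label and adds no regret. At a charged position it adds $a$ if the round lies in $U$, and zero otherwise.

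If there are charged positions, they form exactly the path to the last of them. That node is clean for $K$, because the sequence contains only good examples. The regret is therefore at most $a\min\{n,m\}\le\sqrt{dm}$. □

**Remark.** The base learner need not violate its guarantee on outliers. Its total loss on any sequence of stream examples is at most $T/2$. If we set $h(x_t)=T+1$ for $t\in K$, its regret is negative on every such sequence containing an outlier. The outliers are then leverage points, on which every prediction in $[0,1]$ has an ordinary loss but the best hypothesis has a huge one.

### 2.4 Placing the Outliers

We use two constructions of traps. The first passes to smaller and smaller sets of rounds and removes one clean node from each surviving round at every stage. Its proof is in Appendix B.

**Lemma 2.4.** (Nested Outliers)
In an $N$-forest, let $V\subseteq[T]\setminus K_0$, and suppose every round of $V$ has at most $M\ge1$ nodes that are clean for $K_0$. Let $\kappa\ge1$ be an integer with $|K_0|+\kappa\le k$, and let $\Gamma=|V|/(d\kappa)$. If $\log_2\Gamma\ge2^{M+3}$, there is a trap of value at least
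$$\tfrac16\sqrt{d\kappa|V|}\;\Gamma^{1/(2^{M+2}-2)} .$$

The second construction removes many nodes per round at once. Either this already gives a trap, or so few nodes remain that Lemma 2.4 applies.

**Lemma 2.5.** (Random Outliers)
Let $k\ge2$ and $r=\lceil(N-\lambda)_+\rceil+4$. Every $N$-forest has a trap of value $\Omega\big(\sqrt{dkT/\ln(8r)}\big)$.

*Proof.* Let $k_0=\lfloor k/2\rfloor$ and $n=(T/k_0)\ln(8r)$. Call a node $v$ *deep* if $|P(v)|>n$. In each round select $r$ deep nodes, or all of them if there are fewer.

Form $K_0$ from $k_0$ independent uniform draws from $[T]$. A deep node is clean for $K_0$ with probability at most $e^{-k_0n/T}=1/(8r)$. A given round lies in $K_0$ with probability at most $1/8$. Hence, for some $K_0$, there is a set $W\subseteq[T]\setminus K_0$ of at least $3T/4$ rounds with no clean selected node.

Suppose that at least $T/4$ rounds of $W$ have at most $r$ deep nodes, and let $U$ be the set of these rounds. On the path to a clean node, the last node belonging to a round of $U$ is clean and so is not deep. The path therefore meets $U$ at most $n$ times. Thus $(K_0,U,n)$ is a trap. Since $d/n\le1/4$, its value is at least $\frac14\sqrt{dk_0T/\ln(8r)}$.

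Otherwise a set $V\subseteq W$ of at least $T/2$ rounds has more than $r$ deep nodes per round. Each of these rounds has at most $M=N-r$ clean nodes, and $1\le M\le\lambda-4$. Take $\kappa=k-k_0$. Then $\Gamma\ge\Lambda/2$, so $\log_2\Gamma\ge2^{\lambda-1}\ge2^{M+3}$. Lemma 2.4 gives a trap of value at least $\sqrt{dkT}/12$. □

*Proof of the lower bound in Theorem 1.1.* By Lemma 2.3 it suffices to find traps. The trap $(\emptyset,[T],T)$ has value $\sqrt{dT}$, so we need one more of value $\Omega(\sqrt{dTk\Phi})$.

If $N\le\lambda-3$, apply Lemma 2.4 with $K_0=\emptyset$, $V=[T]$, $\kappa=k$ and $M=N$.

If $N>\lambda-3$, the numerator of $\Phi$ is at most $\Lambda^{2^{-N}}\le2^8$. For $k=1$ the first trap then suffices. For $k\ge2$ apply Lemma 2.5, noting that $\ln(8r)=O(\ln(2+(N-\lambda)_+))$. □

## 3 Randomized Meta Algorithms

In this chapter we show that randomization removes the $\log\log T$ threshold and replaces $\ln N$ by $\ln(Nk)$, and that it can do no more.

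### 3.1 Framework

Let $N\ge2$ and $u=\ln(Nk)$, so that $q=1-e^{-u/k}$. We will use
$$\frac1{3k}\le q\le\min\{1,u/k\},\tag{1}$$
where the lower bound follows from $1-e^{-x}\ge(1-1/e)\min\{1,x\}$ and $u\ge\ln2$.

We also use two standard results for $T$ rounds with losses in $[0,1]$.

- There is a bandit algorithm for $m$ arms with expected regret $O(\sqrt{mT})$ on every fixed loss sequence [2].
- Exponential weights over $N$ experts has weighted average loss at most $\sqrt{(T/2)\ln N}$ above that of the best expert, on every loss sequence [3, Theorem 2.2].

### 3.2 Robustness via Random Subsamples

Algorithm 2 trains each copy on a random subsample. It stores more copies than it can query, so choosing among them is a problem of prediction with limited advice [11].

> **Algorithm 2:** Subsampled Copies
>
> **Input:** an integer $M\ge N$. Keep $M$ main copies and $k+1$ reserve copies. Split all of them into $N$ groups of nearly equal size, each with its own bandit algorithm. In round $t$:
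>
> 1. Query the copy chosen by each bandit algorithm at $x_t$.
> 2. Predict the exponentially weighted average of the $N$ answers.
> 3. Give the losses, capped at 1, to the bandit algorithms and to exponential weights.
> 4. With fresh randomness, choose $N-1$ distinct main copies and one reserve copy uniformly, and update them with $(x_t,y_t)$.

**Theorem 3.1.** (Regret Bound for Algorithm 2)
With $p=(N-1)/M$, the expected robust regret is at most
$$\sqrt{\frac{dT}p}+\frac{\sqrt{d(k+1)T}}{M(1-p)^k}+C\sqrt{T\big(1/p+k+\ln N\big)} .$$

*Proof.* Given all choices in step 4, the capped losses of all copies form a fixed sequence. Each group has $O(1/p+k)$ members. The two standard results therefore bound the expected weighted capped loss by that of any copy plus $O(\sqrt{T(1/p+k+\ln N)})$. Dropping the outlier rounds costs at most $k\le\sqrt{kT}$ more. On good rounds nothing is capped and convexity applies. It remains to find a copy with small regret on $\mathcal I$.

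Call a copy clean if it is never updated on an outlier. At least one reserve copy is clean. The number $X$ of clean main copies has mean $\mu\ge M(1-p)^k$. Two given main copies are both skipped in a round with probability at most $(1-p)^2$. Hence $\operatorname{Var}X\le\mu$, and $\Pr(X=0)\le1/\mu$ by Chebyshev's inequality.

Condition on the choices made in the outlier rounds. Take the first clean main copy or, if there is none, the first clean reserve copy. In each good round $t$, its update indicator $\xi_t$ has mean $p'$, where $p'=p$ or $p'=1/(k+1)$ respectively. Fix $h\in\mathcal H$ and let $\Delta_t$ be the loss of this copy minus that of $h$. Since $\xi_t$ is independent of $\Delta_t$,
$$p'\,\mathbb E\sum_{t\in\mathcal I}\Delta_t=\mathbb E\sum_{t\in\mathcal I}\xi_t\Delta_t\le\mathbb E\sqrt{d\sum_{t\in\mathcal I}\xi_t}\le\sqrt{dp'T}.$$
Its expected regret is thus at most $\sqrt{dT/p'}$. Averaging over the conditioning gives the first two terms. □

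*Proof of the upper bounds in Theorem 1.2.* Fix $\theta\in(0,1)$. Let $p_*=1-e^{-\theta u/k}$ and $M=\lceil(N-1)/p_*\rceil$. By concavity, $\theta q\le p_*\le q$. Using (1), $p\le p_*$ and $N-1\ge N/2$,
$$\frac1p\le\frac1{p_*}+\frac1{N-1}\le\frac{1+2ue^{-u}}{\theta q},\qquad M(1-p)^k\ge\frac{Nk}{2u}e^{-\theta u}=\frac{e^{(1-\theta)u}}{2u}.$$
Dividing the bound of Theorem 3.1 by $\sqrt{dT/q}$ therefore gives at most
$$\sqrt{\frac{1+2ue^{-u}}\theta}+(2u)^{3/2}e^{-(1-\theta)u}+C\sqrt{\frac{2/\theta+2u}d}.$$
For $\theta=1/2$ and $d\ge u$ this is bounded by a constant. If $u\to\infty$ and $d/u\to\infty$, it tends to $\theta^{-1/2}$, and $\theta$ can be taken arbitrarily close to one. □

### 3.3 A Matching Lower Bound

We construct a base learner that reveals nothing until it has seen about $qT$ distinct good examples and no outlier. A union bound over all $NT$ copies would give $\ln(NT)$ in place of $\ln(Nk)$. We avoid this by counting the updates needed to grow a copy to the required size.

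**Theorem 3.2.** (Lower Bound for Randomized Meta Algorithms)
For $\delta\in(0,1/2]$, let
$$q_\delta=1-\Big(\frac{\delta^2}{Nk}\Big)^{1/k},\qquad n_1=\lceil q_\delta T\rceil,\qquad n=n_1+\lceil\delta T/k\rceil .$$
Then $R_{\rm rand}\ge(1-\delta-k/T)\,T\sqrt{d/n}$.

*Proof.* Let $a=\sqrt{d/n}$. By (1), $n\ge T/(3k)\ge16d/3$, so $a<1/2$. Take $x_t=t$, independent uniform labels $y_t\in\{\frac12-a,\frac12+a\}$, and an independent uniform $k$-subset $K$ of $[T]$. Let $G=\{(t,y_t):t\notin K\}$ and $\mathcal H=\{h\}$ with $h(t)=y_t$. Use the absolute loss, with labels and predictions in $[0,1]$.

Let $B_0(\sigma,x)$ be the label of the first occurrence of $x$ in $\sigma$, or $1/2$ if there is none. Define $B(\sigma,x)=y_x$ if $\sigma$ contains only good examples and at least $n$ distinct ones. Otherwise let $B(\sigma,x)=B_0(\sigma,x)$. On any $m$ good examples, $B$ has total loss at most $a\min\{n,m\}\le\sqrt{dm}$. So it is a base learner.

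Consider the *null run* of the meta algorithm, in which $B_0$ answers all queries. This run is independent of $K$. Its prediction $\hat y_t^0$ is independent of $y_t$, so $\mathbb E|\hat y_t^0-y_t|\ge a$.

Condition on the labels and the null run. Its copies form a tree with at most $NT$ non-root nodes. Keep only the copies whose histories consist of examples from the stream. Define the *rank* of such a copy as the number of distinct examples in its history. A *gate* is a copy of rank $n_1$ whose parent has rank $n_1-1$ and which has a descendant of rank $n$.

An update raises the rank by zero or one. Hence different gates have disjoint subtrees, each with at least $\delta T/k$ nodes. There are thus at most $Nk/\delta$ gates.

The history of a given gate avoids $K$ with probability at most $(1-n_1/T)^k\le\delta^2/(Nk)$. With probability at least $1-\delta$, every gate therefore contains an outlier. On this event $B$ and $B_0$ agree on every copy of the null run, and the real run coincides with the null run.

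Under the same conditioning, each round is an outlier with probability $k/T$. The hypothesis $h$ has zero loss and all losses are non-negative. So the expected robust regret is at least
$$(1-\delta-k/T)\sum_{t=1}^T\mathbb E|\hat y_t^0-y_t|\ge(1-\delta-k/T)\,aT .$$
Some fixed choice of the labels and of $K$ attains this bound. □

*Proof of the lower bounds in Theorem 1.2.* By concavity, $q_\delta\le q\,(1+2\ln(1/\delta)/u)$. Together with (1), this gives
$$\frac n{qT}\le1+\frac{2\ln(1/\delta)}u+3\delta+\frac{6k}T .$$
Taking $\delta=1/2$ in Theorem 3.2 gives $R_{\rm rand}\ge c\sqrt{dT/q}$. In the asymptotic regime $k/T\le1/(16d)\to0$, and $\delta=1/u$ gives $R_{\rm rand}\ge(1-o(1))\sqrt{dT/q}$. □

## 4 Conclusion

We determined, up to constant factors, the robust regret attainable with $N$ calls per round to a black-box learner, for known $k$, $T\ge16dk$ and $d\ge\ln(NT)$. The deterministic result holds for every $N$ and the randomized one for $N\ge2$. The two methods of [13] lie near opposite ends of this trade-off. The overhead of both can be reduced, but the regret at one end cannot be combined with the overhead at the other.

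Our lower bounds hold for all $d\ge1$, whereas our upper bounds need $d$ to absorb the cost of choosing among the copies. We leave the optimal trade-off for smaller $d$ open. The lower bounds also concern a worst-case base learner with a hidden hypothesis class. Whether a comparable barrier holds for efficient algorithms on a fixed class, such as linear regression with leverage points, is a question for further research.

## A Cost Bound for Doubly Exponential Blocks

Here we prove Lemma 2.2.

*Proof.* Let
$$\gamma=\left\lceil\frac{\log_2\max\{1,n_0/d\}}{2^{M+2}-2}\right\rceil,\qquad n_j=n_0\,2^{-(2^{j+1}-2)\gamma-2j}\quad(0\le j\le M).$$
Let $M'$ be the largest $j\le M$ with $n_j\ge1$. The family consists of all $n_j$-blocks with $1\le j\le M'$, so its load is at most $M$.

Set $D_0=D$. For $1\le j\le M'$, use the clean $n_j$-blocks inside $D_{j-1}$ as parts, and let $D_j$ be the union of the other $n_j$-blocks inside $D_{j-1}$. Each $D_j$ consists of at most $2k$ $n_j$-blocks. The parts chosen at step $j$ therefore cost at most
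$$2k\,\frac{n_{j-1}}{n_j}\sqrt{dn_j}=2k\sqrt{dn_0}\;2^{\gamma+2-j}.\tag{2}$$

The remainder $Z=D_{M'}\setminus K$ has at most $2kn_{M'}$ rounds. If $M'<M$, then $n_{M'+1}<1\le d$, so $|Z|$ is at most the expression (2) for $j=M'+1$. If $M'=M$, we use $\sqrt{n_0/d}\le2^{(2^{M+1}-1)\gamma}$ to obtain
$$|Z|\le2k\sqrt{dn_0}\,\sqrt{n_0/d}\;2^{-(2^{M+1}-2)\gamma}\le2k\sqrt{dn_0}\;2^\gamma .$$
The total cost is at most $10k\sqrt{dn_0}\,2^\gamma$. The claim follows from $2^\gamma\le2\max\{1,n_0/d\}^{1/(2^{M+2}-2)}$. □

## B Traps from Nested Outliers

Here we prove Lemma 2.4.

*Proof.* Let $\gamma=\log_2\Gamma/(2^{M+2}-2)$, so that $\gamma\ge2$. Let $\rho=2^\gamma\sqrt{d\kappa|V|}$. We must find a trap of value at least $\rho/6$. Define target sizes
$$s_j=|V|\,2^{\,j-(2^{j+1}-2)\gamma}\qquad(0\le j\le M).$$
Direct substitution, together with $\Gamma\ge2^8$, gives for $1\le j\le M$
$$s_j\le\frac{s_{j-1}}8,\qquad s_M=2^M\rho\ge\rho\ge64\kappa,\qquad s_{j-1}\sqrt{\frac{d\kappa}{2^{j+1}s_j}}=2^{-3/2}\rho .\tag{3}$$
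Let $\kappa_j=\max\{1,\lfloor\kappa2^{-j}\rfloor\}$ and $m_j=\lceil s_j/\kappa_j\rceil$. Then $\kappa2^{-j-1}\le\kappa_j\le\kappa$.

*Selecting the rounds.* Initially, call a node *available* if it is clean for $K_0$, and set $V_0=V$. In stage $j=1,\dots,M$ we try to do the following $\kappa_j$ times. Find $m_j$ available nodes on a single path from a root, whose rounds lie in $V_{j-1}$ and have not yet been chosen in this stage. Mark these nodes, so that they are no longer available, and call their set of rounds a *piece*.

If we find $\kappa_j$ pieces, the stage is *complete* and $V_j$ is their union. In that case $s_j\le|V_j|\le s_j+\kappa$. Otherwise we stop, and let $W$ be $V_{j-1}$ without the pieces found in stage $j$. If all $M$ stages are complete, let $W=V_M$. In either case, each round of $W$ has exactly one marked node from each complete stage and no other marked node.

*Selecting the outliers.* For every piece $Q$ from a complete stage that meets $W$, put $\min(Q\cap W)$ into a set $K_1$. The stages with $\kappa_j\ge2$ contribute at most $\sum_{j=1}^M\kappa2^{-j}<\kappa$ rounds. If $\kappa_j=1$, the single piece is $V_j\supseteq W$, so all such stages contribute the same round $\min W$. Hence $|K_1|\le\kappa$. Set $K=K_0\cup K_1$ and $U=W\setminus K_1$.

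Let $v$ be a marked node of a round $t\in U$, and let $Q$ be its piece. The round $\min(Q\cap W)$ lies in $K_1$ and precedes $t$. The nodes of a piece lie on one path, so $v$ has an ancestor in that round and is not clean for $K$. Consequently, on the path to any node that is clean for $K$, all nodes belonging to rounds of $U$ are still available.

*The value of the trap.* Suppose we stopped in stage $j$. No path contains $m_j$ available nodes from rounds of $W$. So the path to a clean node meets $U$ at most
$$m_j-1<s_j/\kappa_j\le2^{j+1}s_j/\kappa$$
times. By (3), $|U|\ge s_{j-1}-s_j-2\kappa\ge s_{j-1}/2$. Using (3) again, the trap $(K,U,2^{j+1}s_j/\kappa)$ has value at least
$$\min\{s_{j-1}/4,\;2^{-5/2}\rho\}\ge\rho/6 .$$

If all stages are complete, each round of $U$ has $M$ marked nodes and hence no available node. Then $(K,U,0)$ is a trap of value at least $(s_M-\kappa)/2\ge\rho/4$. □
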